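# Resonance limits the expressivity of expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expand-and-sparsify code represents a unit vector in $\mathbb R^d$ by recording which $k$ of $m$ random directions are closest to it. Dasgupta and Tosh showed that, for $k\gtrsim\log m$, a Hebbian linear readout of this code approximates any Lipschitz function with uniform error $O((k/m)^{1/(d-1)})$. Counting parameters leaves open whether better weights could remove the factor $k$.

We show that in sparse codes they cannot. Suppose the directions are uniform, $d\ge5$, and $(\log m)^C\le k\le\sqrt m/(\log m)^C$. We give an explicit wave on which, with probability tending to one, every linear readout has uniform error $\Omega((k/m)^{1/(d-1)})$, however large its weights. We then show that the square root is the true threshold. For most $k$ between $\sqrt m$ and $m/(\log m)^C$, suitable weights achieve error $m^{-1/(2(d-1))}$ up to logarithmic factors. Both results hold for winner-take-all and for thresholding calibrated on uniform inputs.

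## 1 Introduction

In the fly's olfactory system, a few dozen input channels project, apparently at random, onto thousands of cells, of which only a few respond to any one odor [8]. Dasgupta and Tosh [10] studied what a linear function can compute from such a code. In their basic model, rows $\theta_1,\dots,\theta_m$ are drawn independently and uniformly from $S^{d-1}$, and an input $x\in S^{d-1}$ receives a code $z(x)\in\{0,1\}^m$ by one of two rules.

1. Under *$k$-winner-take-all* ($k$-WTA), $z_j=1$ for the $k$ largest values of $\theta_j\cdot x$.
2. Under *$k$-thresholding*, $z_j=1$ when $\theta_j\cdot x$ reaches a threshold, which is set so that this happens on a $k/m$ fraction of inputs. We take the input distribution to be uniform.

A *readout* is a function $\hat f=\frac1k\sum_jw_jz_j$ with real weights. The Hebbian choice of $w_j$ is the average of the target $f$ over the region where unit $j$ fires. Under $k$-WTA with $k\gtrsim\log m$, it has uniform error $O((k/m)^{1/(d-1)})$ on Lipschitz targets [10, Theorem 3].

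This is the accuracy of a lookup table with only $m/k$ entries. Since there are $m$ free weights, one might hope to reach $m^{-1/(d-1)}$ by optimizing them. Is the loss due to the learning rule, or to the representation?

We show, for $d\ge5$, that the answer changes at $k=\sqrt m$. If $k$ is at least polylogarithmic and is below $\sqrt m$ by a polylogarithmic factor, no readout improves on the Hebbian rate by more than a constant (Theorem 5). The same follows for the two manifold rates of [10], in intrinsic dimension at least four (Corollary 6). For most $k$ polynomially larger than $\sqrt m$, up to $m/\mathrm{polylog}(m)$, optimized weights are polynomially better (Theorem 7).

The cause is a resonance. Each unit responds on a region that is nearly a spherical cap, and all these caps have the same radius $r$. Averaging over such caps annihilates waves of a certain wavelength. A readout can produce a wave of this kind, running from pole to pole, only through weights near the poles that exceed its amplitude by a factor $r^{-d/2}$. But large weights make the readout rough, and we prove that the roughness cannot be cancelled. This limits the available factor to about $k^{d/(2(d-1))}$. The two factors balance at $k=\sqrt m$.

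The lower bound in [10] treats $k=1$ on a circle and works by counting the units that ever fire. Dimension arguments for random features, as in [13], give only $m^{-1/(d-1)}$ here. Later work on these codes has addressed classification [15], density and mode estimation [16], and learned expansions [1]. We know of no earlier lower bound that captures the factor $k$.

Several of our ingredients are classical. Functions with vanishing cap averages belong to the Pompeiu problem [21, 22], and vanishing harmonic coefficients also restrict shallow networks [2]. The roughness exponent is the one in Beck's discrepancy theorem [4]. The difficulty of working with a single radius, and the small divisors that arise, are studied in [5, 7]. We handle the single radius with an uncertainty principle for random supports, in the spirit of [19]. A further obstacle is that WTA regions are not exactly caps, and their fluctuations are larger than the roughness we need to detect.

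Proofs are collected in Section 6.

## 2 Preliminaries

Throughout, $d\ge5$ is fixed, $m$ is large, and
$$n=d-1,\qquad a=(n+1)/2,\qquad L=\log m.$$
Constants depend only on $d$. We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le L^CY$. *With high probability* (w.h.p.) means with probability $1-O(1/m)$.

Let $\mu$ be the uniform probability measure on $S^n$, with inner product $\langle\cdot,\cdot\rangle$. Let $B(x,t)$ be the cap of geodesic radius $t$, and $V(t)\asymp t^n$ its measure. Define $r$ by $V(r)=k/m$. The operators $T_t$ and $S_t$ average a function over $B(x,t)$ and over its boundary, respectively. They extend to measures, and we abbreviate $T=T_r$ and $S=S_r$. Put
$$\omega=\frac1m\sum_jw_j\delta_{\theta_j},\qquad \mu_m=\frac1m\sum_j\delta_{\theta_j},\qquad \zeta=T\mu_m-1,\qquad \phi_\theta=1_{B(\theta,r)}.$$

Under thresholding, $z_j=\phi_{\theta_j}$ and $\hat f=T\omega$. Under WTA, $\hat f(x)=\frac mk\,\omega(B(x,\rho(x)))$, where $\rho(x)$ is midway between the distances from $x$ to its $k$th and $(k+1)$st nearest rows. Ties occur on a null set, which we ignore in the lower bound.

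## 3 A lower bound for arbitrary readouts

In this section we assume
$$L^{C_0}\le k\le\sqrt m/L^{C_0},\tag{1}$$
where $C_0$ is a large constant, chosen after all others.

### 3.1 The size of the weights

Two nearby rows can carry large weights of opposite sign. We therefore measure $\omega$ after smoothing it at a range of scales. Let $R=\lceil L^{13n}\rceil$ and $\varepsilon=L^{-A}$, for a large constant $A$. Define $t_0$ by $mt_0^n=\varepsilon^2$, so that $t_0$ is somewhat less than the typical spacing of the rows. The scales are $\mathcal T=\{t_0,t_0/2,t_0/4,\dots\}$. Set
$$K_t=I-(I-T_t^2)^n,\qquad \|G\|_*^2=\sup_y\frac1{V(Rr)}\int_{B(y,Rr)}G^2\,d\mu,$$
$$M=\sup_{t\in\mathcal T}\,(t/r)^a\|K_t\omega\|_*,\qquad u=K_{t_0}^2\omega.$$
The quantity $M$ is finite because $a>n/2$.

The next three lemmas hold w.h.p., simultaneously for all weights with $\|\hat f\|_\infty\le1$. The first says that the roughness of a sum of caps controls its weights.

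**Lemma 1.** *Under either rule, $M\lesssim1+R\sup_{t\in\mathcal T}\|(I-T_t)T\omega\|_*$.*

The second isolates the effect of competition between units.

**Lemma 2.** *Under WTA, $\hat f=T\omega-\zeta\,Su+e$, where $\|e\|_*\lessapprox k^{-1/20}(M+1)$.*

The term $\zeta\,Su$ can cancel the roughness of $T\omega$. For instance, constant weights give a constant WTA readout. The third lemma shows that this cancellation does not permit larger weights.

**Lemma 3.** *Under either rule, $M\lessapprox1$, $\ \|u\|_*\lessapprox k^{a/n}$, and $\|Tu\|_*\lessapprox k^{1/(2n)}$.*

### 3.2 A resonant wave

Fix a pole $x_0$, and let $\alpha(x)$ be the angle between $x$ and $x_0$.

**Lemma 4.** *There are a frequency $\kappa\asymp1/r$ and a function $g$, neither depending on the rows, such that:*

*(a) $\|g\|_2\lesssim1$ and $\langle g,\cos\kappa\alpha\rangle\gtrsim1$;*

*(b) $Tg$ is supported in the two caps $B(\pm x_0,2r)$, and $\|Tg\|_2\lesssim r^{1/2}$;*

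*(c) $\|(I-T_t)g\|_2\lesssim(t/r)^{1/2}$ for $t\le r$.*

### 3.3 A general lower bound

Together, these lemmas imply that every bounded readout is almost orthogonal to $g$.

**Theorem 5.** *For each $d\ge5$ there are $c,C_0>0$ such that the following holds, under either sparsification rule, for all large $m$ and all $k$ satisfying (1). Let $f$ be the $1$-Lipschitz function $f(x)=\cos(\kappa\alpha(x))/(2\kappa)$. With probability at least $1-1/\log m$ over the uniform rows,*
$$\inf_{w\in\mathbb R^m}\ \sup_{x\in S^{d-1}}|\hat f(x)-f(x)|\ \ge\ c\left(\frac km\right)^{1/(d-1)}.$$

This matches [10, Theorem 3] up to a constant. The target depends on $k/m$, but it is fixed before the rows are drawn.

### 3.4 Manifolds and data-dependent expansions

For data on a $d_o$-dimensional manifold, [10] gives the rate $(k/m)^{1/d_o}$ in two settings. Theorem 8 there uses thresholding, Gaussian rows, and the normalized readout $\sum_jw_jz_j/\sum_jz_j$. Theorem 9 uses WTA with rows drawn from the manifold.

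**Corollary 6.** *Let the inputs be uniform on a great subsphere of dimension $d_o\ge4$, and assume (1). Use either thresholding with spherical Gaussian rows and a linear or normalized readout, or WTA with rows drawn from the input distribution. For large $m$ there is a $1$-Lipschitz target on which, with probability $1-O(1/\log m)$, all weights give uniform error $\Omega((k/m)^{1/d_o})$.*

## 4 Denser codes

Above $k=\sqrt m$, the weights can be made large enough to invert $T$ on the first resonances, provided its eigenvalues there are not unusually small.

**Theorem 7.** *For each $d\ge5$ there is a $C$ such that the following holds under either sparsification rule. Let $m$ be large and $\sqrt m\le k_0\le m/(\log m)^{4(d-1)}$. All but a $1/\log m$ fraction of the integers $k\in[k_0,2k_0]$ have this property: for each $1$-Lipschitz $f:S^{d-1}\to[-1,1]$, with probability $1-O(1/m)$ over the uniform rows,*
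$$\inf_{w\in\mathbb R^m}\ \sup_{x\in S^{d-1}}|\hat f(x)-f(x)|\ \le\ (\log m)^C\,m^{-1/(2(d-1))}.$$

In particular, the exponent $1/2$ in (1) cannot be increased.

## 5 Discussion

In the range (1), the Hebbian rule attains the best worst-case rate available to any linear readout. Improving it requires a different code or a nonlinear decoder. The example in Corollary 6 shows that drawing the rows from the data does not suffice, since the response regions still share one radius.

Our results are asymptotic in $m$, and the powers of $\log m$ are large. We have not treated $d\le4$, the exceptional $k$ in Theorem 7, or general manifolds. We also do not claim that the rate in Theorem 7 is optimal far above $\sqrt m$. Finding the exact rate there is a natural next problem.

## 6 Proofs

### 6.1 Tools

**Spherical harmonics.** Let $\Pi_\ell$ project onto the harmonics of degree $\ell$, a space of dimension $D_\ell\asymp(1+\ell)^{n-1}$. A *zonal* operator $\Psi$ acts on this space by a real scalar $\Psi[\ell]$. Zonal operators commute and are self-adjoint, with $\|\Psi\|=\sup_\ell|\Psi[\ell]|$ and $\operatorname{tr}\Psi^2=\sum_\ell D_\ell\Psi[\ell]^2=\|\Psi\delta_x\|_2^2$.

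The scalar $S_t[\ell]$ is a normalized Gegenbauer polynomial in $\cos t$, and $T_t[\ell]$ is a positive multiple of $P^{(n/2,n/2)}_{\ell-1}(\cos t)$. Standard estimates [18, Theorems 7.32.2, 8.1.1 and 8.21.12] give, for small $t,r$ and $0\le i\le2n$,
$$|T_t[\ell]|\lesssim(1+\ell t)^{-a},\qquad 1-T_t[\ell]\asymp\min(1,\ell t)^2,\qquad|\partial_t^iS_t[\ell]|\lesssim\ell^i(1+\ell t)^{1-a},\tag{2}$$
$$\|S^2-T^2\|\le1-c,\tag{3}$$
$$\beta_\ell:=(1+\ell r)^a|T[\ell]|\ \ge\ c\operatorname{dist}\big((\ell+\tfrac{n-1}2)r,\ \mathcal Z\big)-Cr/\ell\qquad(\ell\ge1).\tag{4}$$
Here $\mathcal Z$ is the set of positive zeros of the Bessel function $J_{n/2}$, which are simple and uniformly separated. Inequality (4) follows from Hilb's formula. For (3), both multipliers are near $1$ when $\ell r$ is small and near $0$ when it is large. In between, their Bessel limits have modulus less than $1$.

By the dual form of [17, (4.1)], if $G$ is supported in a cap of radius $r$ and $\ell r\gtrsim1$, then
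$$\|\Pi_\ell G\|_2^2\lesssim r\|G\|_2^2.\tag{5}$$

**The local norm.** We have $\|G\|_2\le\|G\|_*\le\min(\|G\|_\infty,\sqrt m\|G\|_2)$. If the kernel of $\Psi$ is supported within distance $jRr$, where $j\ge1$, a covering argument gives
$$\|\Psi G\|_*\lesssim j^{n/2}\|\Psi\|\,\|G\|_*.\tag{6}$$
When $G$ is supported on a set $E$, the factor $\|\Psi\|$ can be replaced by $\|\Psi1_E\|$. We use (6) without comment when $j=O(1)$.

The kernel of $K_t$ is supported within distance $2nt$. It has integral $1$, bounded $L^1$ norm, and $L^2$ norm $\asymp t^{-n/2}$. By (2), $|K_t[\ell]|\lesssim(1+\ell t)^{-2a}$ and $|1-K_t[\ell]|\lesssim(\ell t)^{2n}$. Following the telescoping device of [14], write
$$\omega=u+\sum_{t\in\mathcal T,\ t<t_0}\omega_t,\qquad\omega_t=(K_t-K_{2t})G_t,\qquad G_t=(K_t+K_{2t})\omega.\tag{7}$$
Then $\|G_t\|_*\lesssim(r/t)^aM$. The series converges in $L^2$ after any cap average is applied.

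**Sampling.** The relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1] imply that w.h.p. every cap, and every difference of two caps, $E$ satisfies
$$|\mu_m(E)-\mu(E)|\lesssim\sqrt{L\mu(E)/m}+L/m.$$
Consequently $|\rho-r|\le\Delta:=Cr\sqrt{L/k}$, and
$$\|\zeta\|_\infty\lesssim\sqrt{L/k},\qquad|\zeta(x)-\zeta(y)|\lesssim\sqrt{\frac{Lt}{kr}}+\frac Lk\quad\text{if }\operatorname{dist}(x,y)\le t\le r.\tag{8}$$
Applied to the annulus between radii $r$ and $\rho$, the same inequality gives the Bahadur-type relation [3]
$$V(\rho)/V(r)-1=-\zeta+O(Lk^{-3/4}).$$

For a measure or density $\nu$, put
$$F_\nu(x,s)=\tfrac mk\,\nu(B(x,s)),\qquad\mathcal E\nu(x)=F_\nu(x,\rho(x))-F_\nu(x,r).$$
For a density $G$ we have $\mathcal EG=V(r)^{-1}\int_r^{\rho}S_sG\,dV(s)$. Hence, pointwise,
$$|\mathcal EG+\zeta\,SG|\lessapprox k^{-3/4}|SG|+k^{-1/2}\int_{|s-r|\le\Delta}|\partial_sS_sG|\,ds.\tag{9}$$

Call a row *$t$-crowded* if another row lies within distance $t$ of it. Fix $t\le r\le s$ with $mt^n\lesssim1$. W.h.p. every cap of radius $t$ holds $O(L)$ rows, and
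$$\text{every cap of radius }s\text{ holds }O(Lm^2s^nt^n+L^2)\ \ t\text{-crowded rows.}\tag{10}$$
To see this, expose the rows in order. Mark a row if it lands in the doubled cap within distance $t$ of an earlier row. While the tripled cap holds $O(ms^n)$ rows, a mark has conditional probability $O(ms^nt^n)$. Chernoff's bound therefore allows $O(m^2s^nt^n+L)$ marks. Every crowded row in the cap is within distance $t$ of a marked row. A union bound over a net of caps gives (10).

**Concentration.** Besides the inequalities of Hoeffding and Bernstein, we use two others.

- *Matrix Chernoff* [20, Theorem 1.1]. Let $X_j$ be independent positive semidefinite $D\times D$ matrices of norm at most $b$. Then $\Pr(\|\sum X_j\|\ge x)\le D\,2^{-x/b}$ for $x\ge6\|\mathbb E\sum X_j\|$.
- *Degenerate U-statistics* ([12, Section 3], with decoupling [11]). Let $H(\theta,\theta')$ be bounded by a constant and have mean zero in each variable. Suppose $m^2\,\mathbb EH^2\lesssim k$, and that its second moment in either variable, with the other fixed, is $O(k/m)$. Then for any fixed $C$, with probability at least $1-m^{-C}$, $\ |\sum_{i\ne j}H(\theta_i,\theta_j)|\lesssim L^2\sqrt k$.

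Finally, a factor is *negligible* if it is $\lessapprox k^{-c}$ for some $c>0$. By the choice of $C_0$, such a factor is smaller than any power of $1/L$ that we need.

### 6.2 Proof of Lemma 1

We begin with a crude bound on the weights.

**Lemma 8.** *Almost surely, $\|\hat f\|_\infty\le1$ implies $|w_j|\le3k$ for all $j$.*

*Proof.* Under thresholding, $\hat f$ jumps by $w_j/k$ across the boundary of $B(\theta_j,r)$.

Under WTA, let $\theta_i$ be one of the $k-1$ other rows nearest to $\theta_j$. Move a point $x$ along a generic path in the bisector of $\theta_i$ and $\theta_j$, from their midpoint to its antipode. The number of rows strictly closer to $x$ than these two starts at most $k-2$, ends at least $m-k$, and changes in steps of one. At some point it equals $k-1$. Crossing the bisector there exchanges $i$ with $j$ and changes nothing else, so $|w_i-w_j|\le2k$. Near $\theta_j$, the readout equals the average of $w_j$ and these $w_i$. Thus $|w_j|\le2k+1$. ∎

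Next is the uncertainty principle. Let $E_t=\bigcup_jB(\theta_j,2nt)$, which contains the support of $K_t\omega$.

**Lemma 9.** *Fix $t\in[m^{-10},t_0]$ and a zonal $\Psi$ with $|\Psi[\ell]|\lesssim(1+\ell t)^{-a}$. With probability at least $1-m^{-2}$,*
$$\|\Psi1_{E_t}\|^2\lesssim\varepsilon^2\|\Psi\|^2+Lt^n\operatorname{tr}\Psi^2+1/m.$$

*Proof.* Discarding the degrees above $m^{20}$ changes $\Psi$ by $O(1/m)$ in norm and leaves a space of polynomial dimension. The operators $X_j=\Psi1_{B(\theta_j,2nt)}\Psi$ are independent and positive semidefinite. Each has mean $V(2nt)\Psi^2$ and trace $V(2nt)\operatorname{tr}\Psi^2$, and the trace bounds the norm. Since $\|\Psi1_{E_t}\|^2\le\|\sum X_j\|$, the matrix Chernoff bound applies. ∎

We now prove Lemma 1. By Lemma 8, scales $t<m^{-10}$ contribute at most $Ck\sqrt m\,t^{1/2}r^{-a}\le1$ to $M$. Fix one of the $O(L)$ remaining scales $t$, and let $G=K_t\omega$. Define
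$$J=c_1(r/t)^a(I-T_t)^nT,\qquad P=(I-J^2)^R,$$
where the constant $c_1$ is chosen, using (2), so that $\|J\|\le1$. Then $I-P=J'J$, where $J'=J\sum_{i<R}(I-J^2)^i$ has norm at most $R$. For a small constant $\gamma$, decompose
$$G=(I-T_{\gamma t})G+T_{\gamma t}PG+T_{\gamma t}J'JG.$$

*First term.* The multiplier of $(I-T_{\gamma t})K_t$ is $O(\gamma\ell t(1+\ell t)^{-2a})$. Its product with $K_{t'}-K_{2t'}$ has norm $O(\gamma t/t')$ if $t'\ge t$, and $O(\gamma(t'/t)^{2a-1})$ if $t'<t$. Its product with $K_{t_0}$ has norm $O(\gamma t/t_0)$. Multiplying by $(r/t')^aM$ and summing over (7) bounds the first term by $C\gamma(r/t)^aM$. Fix $\gamma$ so that $C\gamma\le1/4$.

*Second term.* Let $\eta=L^{-2}$. We claim that $t^n\operatorname{tr}(T_{\gamma t}P)^2\lesssim\eta$. The weights $t^nD_\ell(1+\ell t)^{-2a}$ have bounded sum, and the degrees with $\ell t\notin[\eta,1/\eta]$ carry weight $O(\eta)$. So do the degrees with $\beta_\ell<\eta$, because by (4) they form an $O(\eta)$ fraction of every block of $\lceil1/r\rceil$ consecutive degrees. On all other degrees, $|J[\ell]|\gtrsim\eta^{2n+a+1}\ge\eta^{3n}$, and so $P[\ell]\le\exp(-cR\eta^{6n})\le\eta$. This proves the claim.

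Lemma 9 now gives $\|T_{\gamma t}P1_{E_t}\|=o(1)$. Hence the second term has norm at most $(r/t)^aM/4$.

*Third term.* Its norm is $\lesssim R(r/t)^a\|(I-T_t)T\omega\|_*$.

Multiply by $(t/r)^a$, take the supremum over $t$, and move $M/2$ to the left side. ∎

### 6.3 Proof of Lemma 2

We first show that
$$(t/r)^{n/2}\|K_t\omega\|_*\lessapprox k^{1/5}(M+1)\qquad\text{for all }t\in\mathcal T.\tag{11}$$
Choose $t_1\in\mathcal T$ with $t_1\asymp rk^{-2/5}$. For $t\ge t_1$, (11) follows from the definition of $M$.

For $t<t_1$, split $\omega$ according to whether a row is $4nt_1$-crowded. For an uncrowded row, the bump $K_{t_1}\delta_{\theta_j}$ is disjoint from all the others. Since $\|K_t\delta_\theta\|_2\asymp t^{-n/2}$, these rows contribute at most a constant times the left side of (11) at scale $t_1$.

By (10), a cap of radius $2Rr$ holds $\lessapprox1+k^{2-2n/5}\lesssim k^{2/5}$ crowded rows. Their weights are at most $3k$, and their bumps overlap $O(L)$ times. They therefore contribute $\lessapprox k^{1/5}$. This proves (11).

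Now $\hat f=T\omega+\mathcal E\omega$, and we apply $\mathcal E$ to the parts of (7).

*Intermediate scales.* Let $H(x,s)=F_{\omega_t}(x,s)-F_{\omega_t}(x,r)$. For $|s-r|\le\Delta$, (2) gives
$$\|H(\cdot,s)\|_*\lesssim(t/r)^a\|G_t\|_*,\qquad\|\partial_sH(\cdot,s)\|_*\lesssim r^{-1}(t/r)^{a-1}\|G_t\|_*.$$
Also $|\mathcal E\omega_t|^2\le2\int_{|s-r|\le\Delta}|H|\,|\partial_sH|\,ds$. By Cauchy–Schwarz and (11),
$$\|\mathcal E\omega_t\|_*^2\lesssim(\Delta/r)(t/r)^n\|G_t\|_*^2\lessapprox k^{-1/10}(M+1)^2.$$
We use this for the $O(L)$ scales down to some $t_*\asymp m^{-10}$.

*Finest scales.* What remains is $\omega-K_{t_*}^2\omega$. Its image under $\mathcal E$ vanishes at $x$ unless the distance from $x$ to some row is within $4nt_*$ of $r$ or of $\rho(x)$. The latter requires two rows whose distances from $x$ differ by $O(t_*)$. The set of such $x$ thus has expected measure $O(m^2t_*)$, and w.h.p. its measure is at most $m^{-7}$. On this set the function is $O(m)$ by Lemma 8. Its $*$-norm is therefore $O(m^{-2})$.

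*Coarse part.* By (2), $\|\partial_sS_s\|\lesssim1/r$. Also $\|u\|_*\lesssim(r/t_0)^aM\lessapprox k^{a/n}M$, and $a/n\le5/8$. So (9) gives $\|\mathcal Eu+\zeta Su\|_*\lessapprox k^{-1/8}M$. ∎

### 6.4 Proof of Lemma 3

Write $K=K_{t_0}$, $h=t_0/r$ and $W=\sqrt{k/h}$. Then $kh^n\asymp\varepsilon^2$, so $h$ is negligible and $W\lessapprox k^{a/n}$. Moreover,
$$\|u\|_*\lesssim\|K\omega\|_*\lesssim WM/\varepsilon.\tag{12}$$
Under thresholding, $T\omega=\hat f$, and the lemma follows at once from Lemma 1.

Under WTA, Lemma 2, (8) and (12) give
$$\|Tu\|_*\lesssim\|T\omega\|_*\lessapprox k^{1/(2n)}(M+1).\tag{13}$$
It therefore suffices to prove $M\lessapprox1$. Put $v=Su$ and $\tau=1/(RL^2)$. We will show
$$M\lesssim RL\,(1+\|v\|_*/W),\qquad\|v\|_*\lesssim W(L^C+\tau M).\tag{14}$$
Together these give $M\lesssim RL^{C+1}+M/L$, as required.

**Step 1: the first inequality in (14).** For $t\le t_0$, (8) gives
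$$|(I-T_t)(\zeta v)|\lesssim\frac{\sqrt L}W\,T_t|v|+\sqrt{L/k}\,|(I-T_t)Su|.$$
Since $\|(I-T_t)S\|\lesssim h$, the last term has norm $\lesssim\sqrt{Lh}\,M/\varepsilon$, a negligible multiple of $M$. Now substitute $T\omega=\hat f+\zeta v-e$ in Lemma 1.

**Step 2: a reduction.** Let $\Gamma=T_{\tau r}^6$. The operator $\Psi=(I-\Gamma)SK$ has $\|\Psi\|\lesssim\tau$ and $t_0^n\operatorname{tr}\Psi^2\lesssim h^{n-1}$. Lemma 9 and (12) give
$$\|(I-\Gamma)v\|_*=\|\Psi K\omega\|_*\lesssim\tau WM.$$
For the remaining part $\Gamma v=S\Gamma u$, use the identity
$$\Gamma u=\sum_{j\ge0}(S^2-T^2)^j\,\big(\Gamma(I-S^2)u+\Gamma T^2u\big).$$
By (3) and (6), it yields $\|\Gamma u\|_*\lesssim\|\Gamma(I-S^2)u\|_\infty+\|Tu\|_*$. In view of (13) and $W\ge\sqrt k$, it remains to show
$$\|\Gamma(I-S^2)u\|_\infty\lesssim W(L^C+\tau M).\tag{15}$$

**Step 3: a test function.** We probe the readout along the boundaries of individual caps. Fix $y$ and let $b=(\tau r)^n\Gamma\delta_y$. This function is $O(1)$, is supported in $B(y,r)$, and has Lipschitz constant $O(1/(\tau r))$. With $t_2=5nt_0$, define
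$$Q=\sum_{i=0}^{2n}(-1)^i\binom{2n}iS_{r+(2i-1)t_2},\qquad\psi=k\,KQ(b\mu_m).$$
Only the sphere with $i=0$ has radius less than $r$. By (2),
$$|Q[\ell]|\lesssim\min(1,\ell t_0)^{2n}(1+\ell r)^{1-a}.$$
This has three consequences:
$$\|Q\|\lesssim h^{a-1},\qquad\|Qb\|_\infty\lesssim(h/\tau)^{2n}\lessapprox k^{-2},\qquad\|Q1_E\|_2^2\lesssim t_0^n,\tag{16}$$
where $E$ is any intersection of two caps of radius at most $r$. The second follows by summing $(\tau r)^nD_\ell|Q[\ell]\Gamma[\ell]|$. For the third, sum over dyadic $N$ using $\sum_{\ell\ge N}\|\Pi_\ell1_E\|_2^2\lesssim r^{n-1}/N$. This last bound is trivial for $N\le1/r$. For larger $N$ it holds because the left side is $\lesssim\|(I-T_{1/N})1_E\|_2^2$.

The function $K(b\mu_m)$ consists of $O(k)$ bumps that overlap $O(L)$ times. Hence
$$\|\psi\|_2\lesssim kh^{a-1}m^{-1}(Lkt_0^{-n})^{1/2}\lessapprox r^{n/2}W.$$
As $\psi$ is supported in $B(y,3r)$, every $G$ satisfies
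$$|\langle G,\psi\rangle|\lessapprox r^nW\|G\|_*.\tag{17}$$

In the next two steps we prove concentration at fixed points $x,y$. The functions being estimated have Lipschitz constants polynomial in $m$, so a union bound over a net makes the estimates uniform.

**Step 4: testing $T\omega$.** Put $q(x,\theta)=Q\phi_x(\theta)$. Then
$$\langle T\omega,\psi\rangle=\langle K\omega,X\rangle,\qquad X(x)=\sum_jb(\theta_j)\,q(x,\theta_j).$$
Let $D=\operatorname{dist}(x,\theta)$. We have $q=1$ for $D<t_2$, $\ q=0$ for $D>3r$, and always $|q|\lesssim\min(1,t_0/D)$.

To check the last bound, note that the point at distance $s$ from $\theta$ in a uniform direction lies in $B(x,r)$ exactly when one coordinate of that direction is at least
$$\frac{\cos r-\cos s\cos D}{\sin s\sin D}.$$
The coordinate has bounded density. The derivative of this threshold in $s$ is $(\cos D-\cos r\cos s)/(\sin^2s\sin D)=O(1/D)$. Finally, the coefficients of $Q$ sum to zero.

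Let $t_3=\varepsilon^{-1/n}t_0$, so that $mt_3^n=\varepsilon$. Consider the terms of $X(x)$ with $\operatorname{dist}(x,\theta_j)>t_3$. Each is $O(\varepsilon^{1/n})$. By (16), their total variance is $O(\varepsilon^2)$, and their total mean is $kTQb(x)+O(\varepsilon)=O(\varepsilon)$. By Bernstein's inequality, their sum is $O(L\varepsilon^{1/n})$.

Now let $x\in B(\theta_i,2nt_0)$. The $i$th term equals $b(\theta_i)=Kb(x)+O(h/\tau)$. If $\theta_i$ is not $2t_3$-crowded, no other row is within $t_3$ of $x$, so $|X-Kb|\lesssim L\varepsilon^{1/n}$ at $x$. If it is crowded, we still have $|X-Kb|\lesssim L$. Only the $O(k)$ rows in $B(y,5r)$ matter, and by (10) only $O(Lk\varepsilon)$ of them are crowded. Since $kt_0^n\asymp\varepsilon^2r^n$,
$$\|(X-Kb)1_{E_{t_0}}\|_2\lesssim\varepsilon r^{n/2}L^2\varepsilon^{1/n}.$$
Pairing this with $K\omega$ and using (12) gives
$$|\langle T\omega,\psi\rangle-\langle u,b\rangle|\lesssim R^{n/2}L^2\varepsilon^{1/n}\,r^nWM\le\tau^{n+1}r^nWM.\tag{18}$$
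We fix the constant $A$ in $\varepsilon=L^{-A}$ so that the last inequality holds. This is possible because $R$ and $\tau$ do not depend on $A$.

**Step 5: testing $\zeta v$.** We claim that
$$|\langle v,\zeta\psi-Sb\rangle|\ \text{ is a negligible multiple of }\ r^nWM.\tag{19}$$
Let $\Phi=T_{rh^{2/5}}$. As $a-1\ge3/2$, (2) gives $\|(I-\Phi)S\|\lesssim h^{3/5}$. By (8), (12) and (17), replacing $v$ with $\Phi v$ changes the inner product by $\lessapprox h^{1/10}r^nWM$. The function $\Phi(\zeta\psi-Sb)$ is supported in $B(y,4r)$. So it suffices to show that its supremum is negligible.

Let $B$ be a cap of radius $rh^{2/5}$. Then $1/(m\mu(B))\lessapprox k^{-3/5}$, and the average of $\zeta\psi$ over $B$ is
$$\frac1{m\mu(B)}\sum_{i,j}\int_B\Big(\phi_{\theta_i}-\frac km\Big)\,b(\theta_j)\,KQ\delta_{\theta_j}\,d\mu.$$

The diagonal terms are independent and bounded, and each is nonzero with probability $O(k/m)$. Their sum is thus within $O(\sqrt{kL})$ of its mean. Because $\phi_\theta\cdot KQ\delta_\theta=KS_{r-t_2}\delta_\theta$, this mean contributes the average over $B$ of
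$$KS_{r-t_2}b-\tfrac kmKQb=Sb+O(h/\tau).$$

In the off-diagonal terms, subtract from $b(\theta_j)KQ\delta_{\theta_j}$ its mean $KQb$. This changes the average by $O(k\|Qb\|_\infty)\lessapprox1/k$. The resulting kernel is obtained by centering, in both variables,
$$H_0(\theta,\theta')=b(\theta')\,KQ(1_B\phi_\theta)(\theta').$$
The kernel $H_0$ is bounded, and it vanishes unless each variable lies in a fixed cap of measure $O(k/m)$. By (16), $m^2\,\mathbb EH_0^2\lesssim kmt_0^n\le k$. The U-statistic inequality therefore bounds the off-diagonal contribution by $\lessapprox k^{1/2-3/5}$. This proves (19).

**Step 6.** By Lemma 2, $\langle T\omega,\psi\rangle-\langle\zeta v,\psi\rangle=\langle\hat f-e,\psi\rangle$. Combining (17), (18) and (19),
$$|\langle u-S^2u,b\rangle|\lesssim r^nW(L^C+\tau^{n+1}M).$$
The left side equals $(\tau r)^n|\Gamma(I-S^2)u(y)|$. This proves (15). ∎

### 6.5 Proof of Lemma 4

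Let $\lambda$ be the least positive eigenvalue of $-\nabla^2$ on radial functions on a cap of radius $r$, with Neumann boundary condition. Comparing Rayleigh quotients with those of a Euclidean ball gives $\lambda\asymp r^{-2}$. The eigenfunction has integral zero.

Suppose $\nabla^2g+\lambda g=0$ on a neighborhood of $B(x,r)$. Averaging $g$ over rotations about $x$ gives a regular radial solution, which is a multiple of that eigenfunction. Hence $Tg(x)=0$.

Put $p=(n-1)/2$ and $\kappa^2=\lambda+p^2$. Away from the poles, $Y(\alpha)/\sin^p\alpha$ solves this equation when
$$Y''+\kappa^2Y=\frac{p(p-1)}{\sin^2\alpha}\,Y.$$
Take the solution with the same value and derivative as $\cos\kappa\alpha$ at $\pi/2$. Variation of constants and Grönwall's inequality give, on $[r,\pi-r]$,
$$Y=\cos\kappa\alpha+O(r/\sin\alpha),\qquad|Y'|\lesssim\kappa.$$
Let $g=Y/\sin^p\alpha$ on this range, and $g=0$ elsewhere.

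Under $\mu$, the angle $\alpha$ has density proportional to $\sin^{2p}\alpha$. Thus $\|g\|_2\lesssim1$, and $\langle g,\cos\kappa\alpha\rangle$ converges to a positive multiple of $\int_0^\pi\sin^p\alpha\,d\alpha$ as $r\to0$. This is (a).

Outside $B(\pm x_0,2r)$ we have $Tg=0$, and inside we have $|Tg|\lesssim r^{-p}$. This is (b).

For (c), the bound $|\nabla g|\lesssim\kappa\sin^{-p}\alpha$ contributes $O(t/r)$. The two jumps contribute $O(r^{-p}(r^{n-1}t)^{1/2})=O(\sqrt t)$. ∎

### 6.6 Proofs of Theorem 5 and Corollary 6

We show that, with the stated probability, $\langle\hat f,g\rangle=o(1)$ uniformly over readouts with $\|\hat f\|_\infty\le1$. This suffices. By Lemma 4(a), a readout within a small constant of $\frac12\cos\kappa\alpha$ would be bounded by $1$ and have $\langle\hat f,g\rangle\gtrsim1$. Dividing by $\kappa\asymp(m/k)^{1/n}$ then gives the theorem.

By (1), the quantity $rk^{1/n}\asymp(k^2/m)^{1/n}$ is smaller than any power of $1/L$ that we need.

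*The term $T\omega$.* Lemmas 3 and 4(b) give
$$|\langle u,Tg\rangle|\lessapprox r^{n/2}k^{a/n}r^{1/2}=(rk^{1/n})^a.$$
By (2), the multiplier of $(K_t-K_{2t})T$ is $O((t/r)^a(1-T_t[\ell]))$. So Lemma 4(c) gives
$$\sum_{t<t_0}|\langle T\omega_t,g\rangle|\lesssim M\sum_{t<t_0}(t/r)^{1/2},$$
which is negligible. This completes the proof for thresholding.

*The term $\zeta\,Su$.* Under WTA, $\langle e,g\rangle$ is negligible, and it remains to bound $\langle Su,\zeta g\rangle$. Call $\ell$ *bad* if $|T[\ell]|<k^{-1/3}|S[\ell]|$, and let $\Pi$ project onto the bad degrees. By Lemma 3 and (8),
$$|\langle(I-\Pi)Su,\zeta g\rangle|\le k^{1/3}\|Tu\|_2\|\zeta g\|_2\lessapprox k^{1/3+1/8-1/2}=k^{-1/24}.$$

A bad degree has $\ell r\gtrsim1$. Since $\zeta g=\frac1k\sum_j(\phi_{\theta_j}-\frac km)g$ is a sum of independent centered terms, (5) gives
$$\mathbb E\|\Pi_\ell(\zeta g)\|_2^2\le\frac m{k^2}\,\mathbb E\|\Pi_\ell(\phi_\theta g)\|_2^2\lesssim\frac rk.$$
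By (2) and (4), there are $O(1+ik^{-1/3}/r)$ bad degrees with $\ell r\in[i-1,i]$. Therefore
$$\mathbb E\|\Pi S(\zeta g)\|_2^2\lesssim\frac1k\sum_{i\ge1}i^{1-n}(r+ik^{-1/3})\lesssim\frac{r+k^{-1/3}}k.$$
By Markov's inequality and Lemma 3, with probability $1-O(L^{-2})$, all the readouts in question satisfy
$$|\langle u,\Pi S(\zeta g)\rangle|\lessapprox\big(rk^{1/n}+k^{1/n-1/3}\big)^{1/2}.$$
As $n\ge4$, this inner product is also $o(1)$. Theorem 5 follows. ∎

For the corollary, WTA with rows drawn from the subsphere is the model of Theorem 5 in dimension $d_o+1$. Under thresholding, a Gaussian row responds on the cap of measure $k/m$ around its normalized projection, which is uniform on the subsphere. This is again the model of Theorem 5.

Finally, if $\tilde f$ is a normalized readout, then $(1+\zeta)\tilde f$ is a linear one. Since $\|\zeta\|_\infty=o(1)$ and $\|f\|_\infty\lesssim r$, the lower bound passes to $\tilde f$ with half the constant. ∎

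### 6.7 Proof of Theorem 7

Let $N=m^{1/n}$, $\ell_0=\sqrt N$ and $\xi=\ell_0r\gtrsim1$. Put
$$\sigma=(rN)^{-a}\asymp(krN)^{-1/2},\qquad U=1/(\sigma\ell_0).$$
Note that $rN\asymp k^{1/n}$ and $r\lesssim L^{-4}$. We want error $\lessapprox\sigma U=m^{-1/(2n)}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $\Lambda_s[\ell]=\chi(\ell/s)$. The kernel of $\Lambda_s$ decays rapidly beyond distance $1/s$ [9, Section 2.6]. Hence $\|G-\Lambda_sG\|_\infty$ is at most a constant times the oscillation of $G$ at distance $1/s$.

**Choosing $k$.** Call $\ell$ *resonant* if $\beta_\ell<L^{-2}\max(\ell,\ell_0)/N$. Let $k$ be uniform among the integers in $[k_0,2k_0]$. Consecutive values of $r$ differ by $\asymp r/k$, so (4) gives
$$\Pr(\beta_\ell\le\eta)\lesssim\eta+r/\ell+\ell r/k.$$
Summing and integrating this bound gives three estimates:

- The expected number of resonant $\ell\le4\ell_0$ is $O(L^{-2})$.
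- The expected sum of $\beta_\ell^{-2}$ over nonresonant $\ell\le4\ell_0$ is $O(L^2N)$.
- Each $\ell>4\ell_0$ is resonant with probability $O(\ell/N)$.

By Markov's inequality, for all but an $O(L^{-2})$ fraction of $k$, no $\ell\le4\ell_0$ is resonant and
$$\sum_{\ell\le4\ell_0}\beta_\ell^{-2}\le L^4N,\qquad\sum_{\text{resonant }\ell\le2N}\ell^{-2}\le L^3/N.\tag{20}$$
Fix such a $k$.

**Inverting $T$.** Let $f_0=\Lambda_{\ell_0}f$, so that $\|f-f_0\|_\infty\lesssim1/\ell_0$. Put $u_0=T^{-1}f_0$ and $v_0=Su_0$. We have $\|\Pi_\ell f\|_\infty\le D_\ell^{1/2}\|\Pi_\ell f\|_2$ and $\sum_\ell(1+\ell)^2\|\Pi_\ell f\|_2^2\lesssim1$. Cauchy–Schwarz and (20) give
$$\sum_\ell\|\Pi_\ell u_0\|_\infty\lessapprox\ell_0^{(n-3)/2}\xi^a\sqrt N=U,\qquad\|v_0\|_\infty\lessapprox\xi^{1-a}U.$$
By (9), and since $k^{-3/4}\lesssim\sigma$,
$$|F_{u_0}(\cdot,\rho)-f_0+\zeta v_0|\lessapprox\sigma U.\tag{21}$$

**From densities to weights.** Split the rows into two halves.

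**Lemma 10.** *Let $G$ be a bounded function that is independent of one half of the rows. W.h.p. there is a signed measure $\nu$ on that half, with atoms of size $\lessapprox\|G\|_\infty/m$, such that $|F_\nu(x,s)-F_G(x,s)|\lessapprox\sigma\|G\|_\infty$ for all $x$ and all $s\le2r$.*

*Proof.* Partition the sphere into cells of measure $\asymp L^2/m$ and diameter $\lessapprox1/N$. W.h.p. each cell receives $\asymp L^2$ rows of the half. Condition on which rows fall in which cell.

Consider a cell $E$ with $j$ rows. Let $\bar G$ be the mean of $G$ over $E$, and $\tilde G$ its mean over these rows. Give the row $\theta$ mass
$$\mu(E)\Big(\frac{\bar G}j+\frac{G(\theta)-\tilde G}{j-1}\Big).$$
Then $\nu(E)=\int_EG\,d\mu$ exactly. Since the sample covariance is unbiased, $\mathbb E\,\nu(E\cap B)=\int_{E\cap B}G\,d\mu$ for every cap $B$.

Only the $\lessapprox(rN)^{n-1}$ cells cut by the boundary of a cap contribute to $F_\nu-F_G$. Their contributions are independent, centered, and $\lessapprox\|G\|_\infty/k$ in size. Hoeffding's inequality gives the claim on a fine net of caps. Any other cap differs from one in the net by a set of measure $O(1/m)$ holding $O(L)$ rows. ∎

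Under thresholding, the lemma applied to $u_0$ finishes the proof.

**Correcting for competition.** Under WTA we must also cancel $\zeta v_0$ in (21). Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_i=\frac1k\sum(\phi_{\theta_j}-\frac km)$ is summed over the $i$th half.

For any fixed zonal $\Psi$ supported on degrees at most $2N$, with probability $1-m^{-C}$,
$$\|\Psi(\zeta_iv_0)\|_\infty^2\lessapprox\frac{\xi^{1-n}U^2}m\Big(\sum_{\ell\le4\ell_0}D_\ell\Psi[\ell]^2+\sum_{\ell>4\ell_0}D_\ell\Psi[\ell]^2(\ell r)^{-2a}\Big).\tag{22}$$
Indeed, the value of $\Psi(\zeta_iv_0)$ at $x$ is $\frac1m\sum(Y(\theta_j)-\mathbb EY)$, where $Y=T(v_0\Psi\delta_x)$. This $Y$ has degree $O(N)$, so $\|Y\|_\infty\lesssim\sqrt m\|Y\|_2$. Bernstein's inequality bounds the value by $CL\|Y\|_2/\sqrt m$. To estimate $\|Y\|_2$, split $\Psi\delta_x$ into the degrees up to $4\ell_0$ and $O(L)$ dyadic blocks. Multiplication by $v_0$ lowers degrees by at most $2\ell_0$, so $T$ gains a factor $O((\ell r)^{-a})$ on each dyadic block. A net in $x$ completes the proof of (22).

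Define $\Psi_1[\ell]=\chi(\ell/N)/T[\ell]$ on nonresonant degrees and $\Psi_2[\ell]=\chi(\ell/N)$ on resonant degrees, each being zero otherwise. Then $T\Psi_1+\Psi_2=\Lambda_N$. Let $u_i=\Psi_1(\zeta_iv_0)$ for $i=1,2$.

Apply (22) to $\Psi_1$, to $S_s\Psi_1$ for a fine net of $s$ with $|s-r|\le\Delta$, and to $\Psi_2$. Using (20), and $\beta_\ell^{-1}\le L^2N/\ell$ on nonresonant degrees, we obtain
$$\|u_i\|_\infty^2\lessapprox U^2\big(r^2N^{(3-n)/2}+1\big)\lesssim U^2,$$
$$\sup_{|s-r|\le\Delta}\|S_su_i\|_\infty^2\lessapprox\frac{U^2(rN)^2}k,\qquad\|\Psi_2(\zeta v_0)\|_\infty^2\lessapprox\frac{U^2}{krN}\asymp(\sigma U)^2.$$
The bound on $S_su_i$ gives $|\mathcal Eu_i|\lessapprox UrN/k\lesssim\sigma U$.

The polynomial $v_0$ has Lipschitz constant $O(\ell_0\|v_0\|_\infty)$. Together with (8), this shows that $\zeta v_0$ oscillates by $\lessapprox\sigma U$ at distance $1/N$. Hence $\|(I-\Lambda_N)(\zeta v_0)\|_\infty\lessapprox\sigma U$. Combining these bounds with (21),
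$$|F_{u_0+u_1+u_2}(\cdot,\rho)-f_0|\lessapprox\sigma U.$$

Each of $u_1,u_2$ depends on only one half of the rows. Apply Lemma 10 to it on the other half, and apply the lemma to $u_0$ on either half. Let $\omega$ be the sum of the three measures. The resulting readout has error $\lessapprox\sigma U$ away from ties. Almost surely a tie involves at most $d$ rows, so breaking it changes the readout by $\lessapprox U/k\lesssim\sigma U$. ∎
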